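\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\AlgSelect}{\AAA_{\rm Select}}
\newcommand{\AlgTv}{\AAA_{\rm Tverberg}}
\newcommand{\AlgLearn}{\AAA_{\rm Learn}}
\newcommand{\Ch}{\mathsf C}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\rt}{\operatorname{root}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\error}{\operatorname{error}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Private Tverberg Points: Center Points in Convexity Spaces\\ and Privacy from Stability at Logarithmic Cost}
\author{Claude}
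\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a differentially private algorithm that finds a center point without using coordinates, hyperplanes or quasi-concave optimization. It rests on the topological Tverberg theorem, and it has two main consequences.

First, suppose that a learner uses $m$ examples and is globally stable: on each realizable distribution, it outputs some fixed accurate hypothesis with probability at least $\eta$. Then there is a private learner that uses $\tilde O(\eta^{-2}\log m+\eta^{-1}\log\frac1\delta)$ examples. Earlier conversions from stability to privacy are linear in $m$.

Second, consider any countable convexity space in which a point in the convex hull can be found privately at all. Such a space has finite cutting-plane rank $\rho$. We find a point of Tukey depth $\Omega(n/\rho)$ from $n=O(\frac\rho\eps\log\frac1\delta)$ points, for all sufficiently small $\delta$. This is optimal in terms of $\rho$. In contrast, private quasi-concave optimization can require error $\Omega(\frac{2^\rho}\eps\log\frac1\delta)$.
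\end{abstract}

\section{Introduction}

Many private algorithms solve a problem several times, on disjoint parts of the data, and then merge the solutions \cite{NRS07}. The merging step has to return a valid solution while hiding each of its inputs, in the following sense.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
Two databases are \emph{neighbors} if they differ in one entry. A randomized algorithm $\AAA$ is $(\eps,\delta)$-\emph{differentially private} if $\Pr[\AAA(S)\in E]\le e^\eps\Pr[\AAA(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

Two ways of merging have shaped the theory of private learning \cite{KLNRS11}. The first is geometric. Beimel, Moran, Nissim and Stemmer \cite{BMNS19} merged halfspaces by privately finding a center point, that is, a point deep inside their convex hull. They located it by private quasi-concave optimization \cite{BNS13}, one coordinate at a time. Later algorithms refine this plan \cite{KMST20,NTY25,AAS26}. The solutions being merged may all be different, but they have to live in $\mathbb R^d$.

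The second way needs no geometry. Bun, Livni and Moran \cite{BLM20} proved that Littlestone classes are privately learnable by constructing a \emph{globally stable} learner, one that returns the same hypothesis again and again, and releasing a frequent output. Here each part of the data must be large enough to make the outputs coincide. If the stable learner needs $m$ examples, the private learner needs many times $m$.

We ask how far center points can be taken outside $\mathbb R^d$. It turns out that low topological dimension can replace the linear structure. We show that both global stability and cutting-plane algorithms provide low dimension.

\subsection{Our Results}

\paragraph{Privately finding a Tverberg point.}
View the $n$ entries of a database as the vertices of a simplex, and map this simplex to a low-dimensional complex whose vertices are solutions. Suppose that the image of each face depends only on the entries in that face. By the topological Tverberg theorem \cite{BSS81}, many disjoint faces have a common solution in their images. No single entry is responsible for this solution, so it can be released. The cost of releasing it is \emph{logarithmic} in the number of solutions that a face touches (Theorem~\ref{thm:tverberg}).

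\paragraph{A reduction from private learning to stable learning.}
A stable learner yields such a map, if we simulate it on mixtures of a few small samples. The simulation uses no new data. Its sample size $m$ only determines how finely the simplex is subdivided.

\begin{theorem}[Informal]\label{thm:introStable}
Suppose a learning problem has an $\eta$-globally stable learner with error $\alpha$ and sample size $m$. Then it has an $(\eps,\delta)$-differentially private learner with error $2\alpha$, confidence $1-\beta$ and sample size
\[
O\left(\frac{\log(2/\eta)}{\alpha\eps\eta}\left(\frac1\eta\log\frac{2m}{\eps\eta}+\log\frac1{\beta\delta}\right)\right).
\]
\end{theorem}

The conversion of \cite{BLM20} has leading term $\frac m{\eps\eta}\log\frac1{\eta\beta\delta}$, so the dependence on $m$ improves exponentially. The theorem holds for every $0$--$1$ loss, including multiclass and partial concept classes, and it preserves properness.

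\paragraph{Privately finding a point in the convex hull.}
Every family of sets that is closed under intersection defines a convex hull. Intervals give the interior point problem \cite{BNSV15}. Subspaces give the linear span problem of \cite{BMNS19}. A collection of languages gives the task of generating a string that is certain to be valid. The \emph{rank} $\rho$ of such a space is the number of cuts that an optimal cutting-plane method needs in order to find a point in an unknown nonempty convex set.

\begin{theorem}[Informal]\label{thm:introCenter}
In every convexity space of rank $1\le\rho<\infty$, there is an $(\eps,\delta)$-differentially private algorithm that, with probability $1-\beta$, finds a point of Tukey depth $\Omega(n/\rho)$ from
\[
n=O\left(\frac\rho\eps\left(\log\frac1{\beta\delta}+\rho\log\frac1\eps+2^{(\rho+2)^2}\right)\right)
\]
points. In particular, $n=O(\frac\rho\eps\log\frac1\delta)$ for all sufficiently small $\delta$.
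\end{theorem}

The space may be infinite, and its convex sets may have infinite VC dimension. The main step of the proof fills in every finite set of points, inside its convex hull, by a complex of dimension at most $\rho$. The fillings are mutually consistent, and their size is bounded in terms of $\rho$ alone. The same construction turns any deterministic proper online learner with $\rho$ mistakes into a private learner with $O(\frac{\rho\log(2\rho)}{\alpha\eps}\log\frac1\delta)$ examples, for small $\delta$ and any $0$--$1$ loss (Theorem~\ref{thm:online}).

\paragraph{Lower bounds.}
The term $\frac\rho\eps\log\frac1\delta$ matches the lower bound of \cite{BMNS19} for linear spans. Spaces of infinite rank admit no private algorithm. Moreover, Theorem~\ref{thm:introCenter} cannot be obtained from a generic quasi-concave optimizer. We give a space of rank at most $\rho$ in which every such optimizer has error $\Omega(\frac{2^\rho}\eps\log\frac\eps\delta)$.

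\paragraph{Limitations.}
We do not know whether the additive term $2^{(\rho+2)^2}$ can be made polynomial, so Theorem~\ref{thm:introCenter} is shown to be optimal only when $\log\frac1\delta$ dominates it. We also do not know whether the factor $\log m$ in Theorem~\ref{thm:introStable} can be reduced. Our algorithms are not computationally efficient, and they do not improve the $\log^*$ bounds known for finite subsets of $\mathbb R^d$.

\subsection{Other Related Work}

Global stability is equivalent to list replicability \cite{CMY23}; see also \cite{DPVV23}. That literature observed that a stable learner induces a cover of low multiplicity on the space of distributions, and used topology to prove impossibility results \cite{CMY23,CCMY24,BHHLT26}. We use the same cover to build an algorithm. Karasev \cite{Kar12} proved a non-private center point theorem for maps into complexes. Chain maps constrained to lie in convex hulls appear in the work of Goaoc et al.\ \cite{GPPTW17} on Helly numbers.

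For binary classification, private learnability is equivalent to finite Littlestone dimension \cite{ALMM19,BLM20}, and Moran and Yan \cite{MY26} give a nearly linear bound in that dimension. Dharangutte and Sanyal \cite{DS27} characterize the sample complexity by the overlap of output distributions after a $1/k$ fraction of the data is deleted. A stable learner guarantees such an overlap directly only when $k$ is at least of order $m$.

The closest work on general hulls concerns private language generation \cite{MVYZ26,WY26}. Wang and Ye \cite{WY26} study which collections allow private generation from a bounded number of samples, and prove impossibility by a reduction from the interior point problem. Our proof that finite rank is necessary is of the same kind, and we include it only to delimit the scope of Theorem~\ref{thm:introCenter}. On the line, Cohen et al.\ \cite{CLNSS23} showed that quasi-concave optimization is exponentially harder than finding an interior point.

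\section{Preliminaries}

\paragraph{Notations.}
Databases are sequences $S=(z_1,\dots,z_n)$. We assume $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$. The set $X$ of possible outputs and the set of possible entries are countable, and we fix an enumeration of $X$. An algorithm may output $\bot$, which counts as a failure.

\subsection{Preliminaries from Differential Privacy}

We need a version of the exponential mechanism \cite{MT07} for data-dependent candidates, in the spirit of the choosing mechanism of \cite{BNS13}. Let $u_S:X\to\{0,1,2,\dots\}$ be a score that is positive on at most $N$ points, and suppose that $|u_S(y)-u_{S'}(y)|\le1$ for neighbors $S,S'$. Algorithm $\AlgSelect$ gives each $y\in X$ the weight $w_S(y)=e^{\eps u_S(y)/2}-1$, gives $\bot$ the weight $N/\delta$, and samples proportionally to the weights.

\begin{lemma}\label{lem:select}
$\AlgSelect$ is $(\eps,\delta)$-differentially private. If $M=\max_y u_S(y)\ge\frac4\eps\ln\frac{2N}{\beta\delta}$, then with probability at least $1-\beta$ it outputs a point of score greater than $M/2$.
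\end{lemma}
\begin{proof}
Let $\gamma=e^{\eps/2}\le2$, and let $Z_S\ge N/\delta$ be the total weight. For neighbors we have $w_S(y)\le\gamma w_{S'}(y)+\gamma-1$. Hence $w_S(E)\le\gamma w_{S'}(E)+(\gamma-1)N$ for every event $E$. Exchanging $S$ and $S'$ gives $Z_{S'}\le N/\delta+\gamma w_S(X)+(\gamma-1)N\le\gamma Z_S$. Therefore $w_S(E)/Z_S\le\gamma^2w_{S'}(E)/Z_{S'}+\delta$.

The symbol $\bot$ and the points of score at most $M/2$ have total weight at most $2(N/\delta)\gamma^{M/2}$, while $Z_S\ge\gamma^M$. The ratio is at most $\beta$.
\end{proof}

\subsection{Preliminaries from Learning Theory}

A \emph{learning problem} consists of a set $X$ of hypotheses, a set $H\subseteq X$ of targets, and a family of \emph{examples}. We identify an example with the set $z\subseteq X$ of hypotheses that are correct on it. For a distribution $\mu$ on examples, let $\error_\mu(y)=\Pr_{z\sim\mu}[y\notin z]$. The error on a sample is the error under its empirical distribution. A sample or a distribution is \emph{realizable} if some target belongs to all of its examples. An $(\alpha,\beta)$-\emph{PAC learner} receives i.i.d.\ examples from a realizable $\mu$, and outputs $y$ with $\error_\mu(y)\le\alpha$ with probability at least $1-\beta$. A private learner must satisfy Definition~\ref{def:dp} on all samples, realizable or not.

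\begin{definition}[Global stability \cite{BLM20}]
A learner $\AAA$ with sample size $m$ is \emph{$\eta$-globally stable with error $\alpha$} if for every realizable $\mu$ there is $y\in X$ such that $\error_\mu(y)\le\alpha$ and $\Pr_{T\sim\mu^m}[\AAA(T)=y]\ge\eta$.
\end{definition}

\subsection{Convexity Spaces, Rank, and Tukey Depth}

A \emph{convexity space} is a nonempty set $X$ with a family of \emph{convex} subsets that contains $\emptyset$ and $X$ and is closed under arbitrary intersections. The hull $\conv(A)$ is the smallest convex set containing $A$. Following a characterization used in \cite{BMNS19}, the \emph{Tukey depth} $\td_S(y)$ is the least number of entries that must be deleted from $S\in X^n$ so that $y$ is outside the hull of the rest.

\begin{definition}[Rank]
Set $\rho(\emptyset)=-1$. Every nonempty convex set $K$ has $\rho(K)\ge0$. It has $\rho(K)\ge k+1$ if for every $y\in X$ there is a convex $K'\subseteq K\setminus\{y\}$ with $\rho(K')\ge k$. The \emph{rank} $\rho(K)$ is the supremum of these bounds, and the rank of the space is $\rho=\rho(X)$.
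\end{definition}

Rank is monotone under inclusion. To bound it, consider a family of examples whose intersections give all convex sets other than $\emptyset$ and $X$. A deterministic \emph{proper online learner} repeatedly proposes a point of $X$. A \emph{mistake} occurs when an adversary answers with an example that excludes the point. The examples shown must have a common point.

\begin{claim}\label{cl:mistakes}
If some proper online learner always makes at most $M$ mistakes, then $\rho\le M$.
\end{claim}
\begin{proof}
Suppose $\rho\ge M+1$. After $t$ mistakes, the adversary holds a convex set of rank at least $M+1-t$ that lies in all the examples shown. Given a proposal $y$, it passes to a convex subset $K'\not\ni y$ of rank at least $M-t$, and shows an example that contains $K'$ but not $y$. This forces $M+1$ mistakes.
\end{proof}

For instance, the connected subsets of a rooted tree of depth $k$ form a space of rank at most $k$, since the learner can propose the highest remaining vertex. If some degree is infinite, these sets have infinite VC dimension.

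The following notion is modeled on Littlestone's optimal algorithm \cite{Lit88}. For convex $K$ with $0\le\rho(K)<\infty$, let $\core(K)$ be the intersection of all convex subsets of $K$ that have rank $\rho(K)$.

\begin{claim}\label{cl:core}
The core is nonempty. If $K\subseteq K'$ both have rank $k$, then $\core(K')\subseteq\core(K)$. If moreover $\core(K')$ has rank $k$, then the two cores are equal.
\end{claim}
\begin{proof}
If $\core(K)$ were empty, every point would be avoided by a convex subset of rank $\rho(K)$, and so $K$ would have larger rank. The inclusion holds because every convex subset of $K$ of rank $k$ is also one of $K'$. If $\core(K')$ has rank $k$, then it is one of the sets intersected in $\core(K)$.
\end{proof}

\subsection{Chains}

A \emph{simplex} is a finite subset of a linearly ordered set $U$. We write $\Ch(U)$ for the group of \emph{chains}, the integer combinations of simplices. The \emph{degree} of a simplex is its number of elements, and the empty simplex is denoted by $1$. We identify $\{x_1<\dots<x_j\}$ with the exterior product $x_1\wedge\dots\wedge x_j$, where $x\wedge x=0$ and $x\wedge y=-y\wedge x$. The boundary $\partial\sigma$ is the usual alternating sum of the facets of $\sigma$. Thus $\partial x=1$, $\partial\partial=0$, and for a point $c$ and a chain $a$,
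\begin{equation}\label{eq:cone}
\partial(c\wedge a)=a-c\wedge\partial a .
\end{equation}
A point \emph{occurs} in a chain if it belongs to a simplex with nonzero coefficient.

A \emph{chain map} is a linear map that preserves degrees, fixes $1$ and commutes with $\partial$. It is \emph{$D$-flat} if it vanishes in all degrees above $D$. Its \emph{weight} $\|f\|$ is the supremum, over simplices $\sigma$, of the number of simplices in $f(\sigma)$.

\section{Finding a Tverberg Point}

We first show that a flat chain map produces a point that many disjoint parts of the database have in common. We then release such a point.

\subsection{A Tverberg Theorem for Chain Maps}

The next lemma is a version of the topological Tverberg theorem \cite{BSS81}. Its proof is the standard equivariant argument, with Dold's theorem \cite{Dold83} carried out on chains.

\begin{lemma}\label{lem:tverberg}
Let $p$ be a prime, let $n>pD$, and let $F:\Ch([n])\to\Ch(X)$ be a $D$-flat chain map. Then there are pairwise disjoint sets $J_1,\dots,J_p\subseteq[n]$ and a point that occurs in every $F(J_i)$.
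\end{lemma}
\begin{proof}
Reduce all coefficients modulo $p$. This creates no new occurrences. Identify $\Ch(U\times\mathbb Z_p)$ with the graded tensor power $\Ch(U)^{\otimes p}$, so that its simplices are $p$-tuples of simplices of $U$. The shift of $\mathbb Z_p$ induces a chain map $t$ with $t^p={\rm id}$. It permutes the factors cyclically, with a sign that depends only on their degrees. Hence $\Phi=F^{\otimes p}$ commutes with both $\partial$ and $t$.

Let $E\subseteq\Ch([n]\times\mathbb Z_p)$ be spanned by the tuples of pairwise disjoint sets. As a complex, $E$ is the tensor product of $n$ copies of the two-term complex $\mathbb F_p^{\,p}\to\mathbb F_p$ given by summing the coordinates. By the K\"unneth formula, every cycle of $E$ of degree less than $n$ is a boundary in $E$.

Let $T\subseteq\Ch(X\times\mathbb Z_p)$ be spanned by the tuples of sets of size at most $D$ that have no common point. If the lemma fails, then $\Phi(E)\subseteq T$. The space $T$ is closed under $\partial$ and $t$, and its degree-$j$ part $T_j$ is zero for $j>pD$. A tuple that is fixed by the shift consists of $p$ equal sets, which in $T$ must be empty. Since $p$ is prime, $T_j$ is therefore a free $\mathbb F_p[\mathbb Z_p]$-module for every $j\ge1$.

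Put $A_j={\rm id}-t$ for odd $j$, and $A_j={\rm id}+t+\dots+t^{p-1}$ for even $j$. Then $A_{j+1}A_j=0$, and in a free module the kernel of $A_j$ is the image of $A_{j+1}$. Let $e_1\in E$ be a single point. For $1\le j<n$ choose $e_{j+1}\in E$ with $\partial e_{j+1}=A_je_j$. This is possible because $A_je_j$ is a cycle, by induction. Let $a_j=\Phi(e_j)\in T_j$.

We claim that $a_j\in\partial T_{j+1}+A_{j+1}T_j$ for $j=n,\dots,1$. This holds for $j=n$, as $a_n=0$. Suppose $a_{j+1}=\partial w+A_{j+2}v$. Taking boundaries and using $A_{j+2}=A_j$ gives $A_j(a_j-\partial v)=0$. Hence $a_j-\partial v\in A_{j+1}T_j$, which proves the claim. In particular $a_1=\partial v+A_2w$ for some $v$ and $w$. But then $1=\partial a_1=A_2\partial w=p\,\partial w=0$, a contradiction.
\end{proof}

\subsection{The Algorithm}

\begin{definition}\label{def:lists}
A \emph{$(D,B)$-list system} assigns to every database $S$ of size $n$ and every nonempty $J\subseteq[n]$ with $|J|\le D$ a set $\Lambda_S(J)\subseteq X$ of at most $B$ points. This set may depend only on $J$ and on the entries indexed by $J$. A database $S$ is \emph{admissible} if there is a $D$-flat chain map $F:\Ch([n])\to\Ch(X)$ such that, for each such $J$, all points occurring in $F(J)$ belong to $\Lambda_S(J)$.
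\end{definition}

\begin{figure}[htb]
\centering
\fbox{\parbox{.93\textwidth}{
\begin{center}{\bf Algorithm $\AlgTv$}\end{center}
{\bf Preprocessing:} Fix a $(D,B)$-list system $\Lambda$.

\smallskip
{\bf Algorithm:}
\begin{enumerate}
\item Given a database $S$ of size $n$, let $u_S(y)$ be the largest number of pairwise disjoint sets $J$ such that $y\in\Lambda_S(J)$.
\item Run $\AlgSelect$ with the score $u_S$ and $N=Bn^D$, and return its output.
\end{enumerate}}}
\caption{Finding a point that many disjoint parts of the database have in common.}\label{fig:tv}
\end{figure}

\begin{theorem}\label{thm:tverberg}
Algorithm $\AlgTv$ (Figure~\ref{fig:tv}) is $(\eps,\delta)$-differentially private. Suppose that $S$ is admissible and
\begin{equation}\label{eq:n}
n\ge\frac{8D}\eps\ln\frac{2Bn^D}{\beta\delta}.
\end{equation}
Then with probability at least $1-\beta$ the output $y$ satisfies $u_S(y)>n/(4D)$. Condition \eqref{eq:n} holds for all $n\ge n_0$, where
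\[
n_0=O\left(\frac D\eps\left(\log\frac B{\beta\delta}+D\log\frac{2D}\eps\right)\right).
\]
\end{theorem}
\begin{proof}
\emph{Utility.} Let $q=\lceil n/D\rceil-1$, which is at least $2$ by \eqref{eq:n}. Bertrand's postulate gives a prime $p$ with $q/2<p\le q$, so $n/(2D)\le p<n/D$. By Lemma~\ref{lem:tverberg}, some point has score at least $p\ge\frac4\eps\ln\frac{2N}{\beta\delta}$. Now apply Lemma~\ref{lem:select}. For the last assertion, \eqref{eq:n} follows from the two inequalities $n\ge\frac{16D}\eps\ln\frac{2B}{\beta\delta}$ and $n\ge\frac{16D^2}\eps\ln n$.

\smallskip
\emph{Privacy.} A changed entry affects at most one member of a family of disjoint sets, so each score changes by at most $1$. There are at most $n^D$ lists, so at most $N$ scores are positive. Neither fact requires admissibility, and Lemma~\ref{lem:select} applies.
\end{proof}

\section{Finding a Point in the Convex Hull}

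Fix a convexity space of finite rank $\rho$. Our goal is a $(\rho+1)$-flat chain map of bounded weight that sends each simplex into its own hull. We build it by induction on the rank. If all sets of the current rank had a common point in their cores, we could take cones over that point, at the cost of one degree. In general the cone point has to change from set to set. We first limit the number of changes, and then show that a change costs weight but no degree.

\subsection{Choosing a Root in Every Convex Set}

For nonempty convex $K$ of rank $k$, define a point $\rt(K)$ and an integer level $\lev(K)$ by induction on $k$:
\begin{itemize}
\item If $\core(K)$ has rank $k$, then $\rt(K)$ is the first point of $\core(K)$, and $\lev(K)=2^k$.
\item Otherwise, $\rt(K)=\rt(\core(K))$ and $\lev(K)=2^{k+1}-\lev(\core(K))$.
\end{itemize}
By induction, $\rt(K)\in\core(K)$ and $2^k\le\lev(K)<2^{k+1}$. We also set $\lev(\emptyset)=0$.

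\begin{claim}\label{cl:root}
If $\emptyset\ne K\subseteq K'$ are convex, then $\lev(K)\le\lev(K')$. If equality holds, then $\rt(K)=\rt(K')$.
\end{claim}
\begin{proof}
If the ranks differ, then $\lev(K)<\lev(K')$. So suppose both ranks are $k$, and use induction on $k$. By Claim~\ref{cl:core}, $\core(K')\subseteq\core(K)$, and there are three cases. If $\core(K')$ has rank $k$, then the cores are equal, and so are the levels and the roots. If only $\core(K)$ has rank $k$, then $\lev(K)=2^k<\lev(K')$. If both cores have smaller rank, apply the induction hypothesis to them. The minus sign in the definition compensates for the reversed inclusion.
\end{proof}

\subsection{Flattening the Space}

A nonempty family $\Sigma$ of simplices of $X$ is \emph{closed} if, together with $\sigma$, it contains every finite subset of $\conv(\sigma)$. A linear map $f$ from the span of $\Sigma$ to $\Ch(X)$ is \emph{carried} if $f(\sigma)\in\Ch(\conv(\sigma))$ for all $\sigma\in\Sigma$. We write $\partial_\Sigma\sigma$ for the sum of those terms of $\partial\sigma$ that belong to $\Sigma$.

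\begin{claim}[Coning]\label{cl:coning}
Let $\Sigma\subseteq\Sigma'$ be closed, and let $f$ be a carried chain map on $\Sigma$. Suppose that each $\sigma\in\Sigma'\setminus\Sigma$ is assigned a point $c(\sigma)\in\conv(\sigma)$, and that $c(\tau)=c(\sigma)$ whenever $\tau\subseteq\sigma$ and $\tau\notin\Sigma$. Then the formula $\tilde f(\sigma)=c(\sigma)\wedge f(\partial_\Sigma\sigma)$ extends $f$ to a carried chain map $\tilde f$ on $\Sigma'$.
\end{claim}
\begin{proof}
The extension is carried by construction. Let $\sigma\in\Sigma'\setminus\Sigma$ and $c=c(\sigma)$. A facet $\tau\notin\Sigma$ of $\sigma$ has $c\wedge\tilde f(\tau)=0$, because $c\wedge c=0$. Hence $\tilde f(\sigma)=c\wedge\tilde f(\partial\sigma)$. By induction on the degree, $\tilde f(\partial\sigma)$ is a cycle, and \eqref{eq:cone} gives $\partial\tilde f(\sigma)=\tilde f(\partial\sigma)$.
\end{proof}

\begin{lemma}[Flattening]\label{lem:flat}
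There is a carried $(\rho+1)$-flat chain map $f:\Ch(X)\to\Ch(X)$ with $\log_2\|f\|\le2^{(\rho+2)^2}$.
\end{lemma}
\begin{proof}
Let $\Sigma_k$ be the closed family of simplices whose hull has rank at most $k$. We construct a carried $(k+1)$-flat chain map on $\Sigma_k$, of weight $W_k$, with $\log_2W_k\le2^{(k+2)^2}$. For $k=-1$ the only simplex is the empty one, and $W_{-1}=1$. Let $k\ge0$, let $g$ be the $k$-flat map on $\Sigma_{k-1}$, and put $W=W_{k-1}$.

\smallskip
\emph{A map for each root.} For $c\in X$, let $\Sigma^c$ consist of $\Sigma_{k-1}$ and all simplices whose hull has rank $k$ and has $c$ in its core. By Claim~\ref{cl:core} this family is closed. Extend $g$ to $\Sigma^c$ by Claim~\ref{cl:coning}, with the constant point $c$. The resulting map $g^c$ is $(k+1)$-flat, and $\|g^c\|\le(k+1)W$.

Define a carried linear map $h^c$ on $\Sigma^c$, raising degrees by one, by $h^c(1)=0$ and
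\[
h^c(\sigma)=v\wedge\bigl(\sigma-g^c(\sigma)-h^c(\partial\sigma)\bigr),
\]
where $v$ is the first point of $\sigma$. It satisfies
\begin{equation}\label{eq:homotopy}
g^c+\partial h^c+h^c\partial={\rm id}.
\end{equation}
Indeed, if \eqref{eq:homotopy} holds on $\partial\sigma$, then the chain in parentheses is a cycle, and \eqref{eq:cone} gives \eqref{eq:homotopy} on $\sigma$. Let $w_j$ be the largest number of simplices in $h^c(\sigma)$ for $|\sigma|=j$. Since $v\wedge\sigma=0$, we have $w_0=0$ and $w_j\le\|g^c\|+jw_{j-1}$. Hence $w_j\le2\cdot j!\,\|g^c\|$.

\smallskip
\emph{Adding one level.} We pass from $\Sigma_{k-1}$ to $\Sigma_k$ through the levels $s=2^k,\dots,2^{k+1}-1$. Call $\sigma$ \emph{old} if $\lev(\conv(\sigma))<s$, and \emph{new} if $\lev(\conv(\sigma))=s$. Let $\Sigma$ be the closed family of old simplices. Suppose $f$ is a carried $(k+1)$-flat chain map on $\Sigma$. At the first level, $f=g$.

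For new $\sigma$ put $c(\sigma)=\rt(\conv(\sigma))$. By Claim~\ref{cl:root}, every finite $\tau\subseteq\conv(\sigma)$ is either old, or new with $c(\tau)=c(\sigma)$. So Claim~\ref{cl:coning} gives an extension $\tilde f$ to the new simplices. It need not be $(k+1)$-flat, and we correct it. Let $f'=f$ on old simplices, and for new $\sigma$ let
\begin{equation}\label{eq:glue}
f'(\sigma)=\tilde f\bigl(g^c(\sigma)\bigr)+f\bigl(h^c(\partial_\Sigma\sigma)\bigr),\qquad c=c(\sigma).
\end{equation}
This is well defined: $\sigma\in\Sigma^c$, and a carried map sends an old simplex to a chain of old simplices. The map $f'$ is carried.

To see that $f'$ is a chain map, fix a new $\sigma$, and let $K=\conv(\sigma)$ and $c=\rt(K)$. Define a linear map $P$ on $\Ch(K)$ by $P=fh^c$ on old simplices and $P=0$ on new ones. The map $G=\tilde fg^c+\partial P+P\partial$ commutes with $\partial$ on $\Ch(K)$. On an old simplex, $G=f(g^c+\partial h^c+h^c\partial)=f$ by \eqref{eq:homotopy}. A new simplex inside $K$ has root $c$, so on it $G$ is given by \eqref{eq:glue}. Thus $f'=G$ on $\Ch(K)$, and $\partial f'(\sigma)=f'(\partial\sigma)$.

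To see that $f'$ is $(k+1)$-flat, let $|\sigma|>k+1$. The first term of \eqref{eq:glue} vanishes because $g^c(\sigma)=0$. The second vanishes because $h^c(\partial_\Sigma\sigma)$ has degree $|\sigma|$ and $f$ is $(k+1)$-flat.

\smallskip
\emph{The weight.} For $|\sigma|\le k+1$, the first term of \eqref{eq:glue} has at most $(k+1)^2W\|f\|$ simplices. The second has at most $(k+1)\cdot2\cdot k!\,(k+1)W\cdot\|f\|$. Hence $\|f'\|\le3(k+2)!\,W\|f\|$. We also have $\log_2(3(k+2)!)\le(k+2)^2\le2\cdot2^{(k+1)^2}$. After all $2^k$ levels,
\[
\log_2W_k\le\log_2W+2^k\log_2\bigl(3(k+2)!\,W\bigr)\le(1+3\cdot2^k)\,2^{(k+1)^2}\le2^{(k+2)^2}.\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Let $f$ be the map of Lemma~\ref{lem:flat}, and let $D=\rho+1$. For $S=(x_1,\dots,x_n)\in X^n$ define $F_S(J)=f(\bigwedge_{i\in J}x_i)$, and let $\Lambda_S(J)$ be the set of points occurring in $F_S(J)$. We run $\AlgTv$ with these lists.

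\begin{theorem}\label{thm:center}
This algorithm is $(\eps,\delta)$-differentially private. With probability at least $1-\beta$ it returns a point $y$ with $\td_S(y)>\frac n{4(\rho+1)}$, provided that $n\ge n_0$, where
\[
n_0=O\left(\frac{\rho+1}\eps\left(\log\frac1{\beta\delta}+(\rho+1)\log\frac1\eps+2^{(\rho+2)^2}\right)\right).
\]
\end{theorem}
\begin{proof}
The lists form a $(D,D\|f\|)$-list system, and $F_S$ shows that every database is admissible. Since $f$ is carried, $\Lambda_S(J)\subseteq\conv\{x_i:i\in J\}$. Deleting fewer than $u_S(y)$ entries leaves intact some $J$ with $y\in\Lambda_S(J)$. Hence $\td_S(y)\ge u_S(y)$, and the result follows from Theorem~\ref{thm:tverberg}.
\end{proof}

The depth is optimal up to a constant factor. The space of all subsets of $\rho+1$ points has rank $\rho$, and an evenly spread database has no point of depth above $\lceil n/(\rho+1)\rceil$.

\section{Learning Using Tverberg Points}

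As in \cite{BMNS19}, we split the sample into blocks and merge. Here the blocks are far too small to learn from, and generalization comes from the number of blocks on which the output is accurate.

Consider a list system whose database entries are blocks of examples. Call it \emph{$\alpha$-faithful} if, for every realizable sample, the database $S$ of its blocks is admissible, and every $y\in\Lambda_S(J)$ has error at most $\alpha$ on at least one block indexed by $J$.

\begin{figure}[htb]
\centering
\fbox{\parbox{.93\textwidth}{
\begin{center}{\bf Algorithm $\AlgLearn$}\end{center}
{\bf Preprocessing:} Let $n$ satisfy \eqref{eq:n}, and let $b=\lceil\frac4\alpha\ln(8e^2D)\rceil$. Fix an $\alpha$-faithful $(D,B)$-list system on $n$ blocks of size $b$.

\smallskip
{\bf Algorithm:}
\begin{enumerate}
\item Split the $nb$ input examples into $n$ consecutive blocks.
\item Run $\AlgTv$ on the database of blocks, and return its output.
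\end{enumerate}}}
\caption{A reduction from learning to finding a Tverberg point.}\label{fig:learn}
\end{figure}

\begin{lemma}\label{lem:learn}
Algorithm $\AlgLearn$ (Figure~\ref{fig:learn}) is an $(\eps,\delta)$-differentially private $(2\alpha,2\beta)$-PAC learner.
\end{lemma}
\begin{proof}
\emph{Privacy.} One example affects one block, so Theorem~\ref{thm:tverberg} applies.

\smallskip
\emph{Utility.} Say that $y$ \emph{fits} a block if its error on that block is at most $\alpha$. With probability at least $1-\beta$, the output lies in the lists of more than $n/(4D)$ disjoint sets, so it fits more than $n/(4D)$ blocks. Condition \eqref{eq:n} implies $n\ge8D^2$. Hence the output belongs to some $\Lambda_S(J)$ and fits at least $s=\lceil n/(8D)\rceil$ blocks outside $J$.

Fix $J$ and condition on its blocks, which determine $\Lambda_S(J)$. Let $y\in\Lambda_S(J)$ have $\error_\mu(y)>2\alpha$. By the Chernoff bound, $y$ fits each of the other blocks with probability at most $e^{-\alpha b/4}\le1/(8e^2D)$, independently. The probability that it fits $s$ of them is at most
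\[
\binom ns\left(\frac1{8e^2D}\right)^s\le\left(\frac{en}{8e^2Ds}\right)^s\le e^{-n/(8D)}\le\frac\beta{Bn^D},
\]
where the last step uses \eqref{eq:n}. A union bound over $J$ and $y$ completes the proof.
\end{proof}

\subsection{Globally Stable Learners}

\begin{theorem}\label{thm:stable}
Suppose a learning problem has an $\eta$-globally stable learner $\AAA$ with error $\alpha$ and sample size $m$. Then it has an $(\eps,\delta)$-differentially private $(2\alpha,\beta)$-PAC learner with sample size
\[
O\left(\frac{\log(2/\eta)}{\alpha\eps\eta}\left(\frac1\eta\log\frac{2m}{\eps\eta}+\log\frac1{\beta\delta}\right)\right).
\]
\end{theorem}
\begin{proof}
For each realizable, finitely supported $\nu$, let $\lambda(\nu)$ be the first hypothesis that has error at most $\alpha$ under $\nu$ and is output by $\AAA$ on $\nu^m$ with probability at least $\eta$. For non-realizable $\nu$, let $\lambda(\nu)$ be the first point of $X$.

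Set $D=\lfloor2/\eta\rfloor$ and $k=\lceil m(D+1)/\eta\rceil$. We use the $k$-th edgewise subdivision of the simplex of probability vectors on $[n]$ \cite{EG00}. This is a triangulation whose vertices are the probability vectors with entries in $\frac1k\mathbb Z$. Two vertices of one cell differ by at most $1/k$ in each coordinate. For a vertex $v$, let $\nu_v=\sum_iv_i\nu_i$, where $\nu_i$ is the empirical distribution of block $i$. Label $v$ by $\lambda(\nu_v)$.

Let $\Lambda_S(J)$ be the set of labels of the vertices supported on $J$. This is a $(D,B)$-list system with $B=(k+1)^D$. We show that it is $\alpha$-faithful. Suppose the sample is realizable, so that every $\nu_v$ is realizable. A hypothesis with error at most $\alpha$ on a mixture of blocks has error at most $\alpha$ on one of them. It remains to prove admissibility.

Send each face $J$ to the sum of the coherently oriented full-dimensional cells that subdivide it, and then replace every vertex by its label. Both steps are chain maps. Call their composition $F$. Let $|J|=D+1$, and let $v,v'$ be vertices of one cell of this face. The total variation distance between $\nu_v$ and $\nu_{v'}$ is at most $(D+1)/(2k)\le\eta/(2m)$. So the distance between $\nu_v^m$ and $\nu_{v'}^m$ is at most $\eta/2$. Consequently, on $\nu_v^m$ the learner outputs each label of the cell with probability at least $\eta/2$. The $D+1$ vertices of the cell therefore carry at most $D$ distinct labels, and the exterior product of their labels is zero. Thus $F$ vanishes in degree $D+1$. Redefining it to be zero in all higher degrees gives a $D$-flat chain map, as required.

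Apply Lemma~\ref{lem:learn} with $\beta/2$. Since $\log B=O(D\log(2m/\eta))$, the bound on $n$ in Theorem~\ref{thm:tverberg} gives the stated value of $nb$.
\end{proof}

The theorem also turns privacy lower bounds into exponentially larger lower bounds for stable learning.

\begin{corollary}\label{cor:thresholds}
For every fixed $\eta>0$, an $\eta$-globally stable learner with error $1/32$ for thresholds on $N$ points needs $2^{\Omega(\log^*N)}$ examples.
\end{corollary}
\begin{proof}
By \cite{ALMM19}, there is a constant $c>0$ such that every $(\frac1{16},\frac1{16})$-PAC learner for these thresholds that uses $s$ examples and is $(0.1,c/(s^2\log s))$-differentially private has $s=\Omega(\log^*N)$. By padding, assume that $m$ exceeds a large constant depending on $\eta$. Theorem~\ref{thm:stable} with $\delta=1/m$ then gives such a learner with $s=O_\eta(\log m)$.
\end{proof}

When the runs of the learner may share their random coins, ${\rm poly}(\log^*N)$ examples suffice to make their outputs agree \cite{BGH23,CLNSS23}. Removing the shared coins thus has an exponential cost.

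\subsection{Proper Online Learners}

\begin{theorem}\label{thm:online}
Suppose a learning problem with $H=X$ has a deterministic proper online learner that makes at most $M\ge1$ mistakes. Then it has an $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
\[
O\left(\frac{M\log(2M)}{\alpha\eps}\left(\log\frac1{\beta\delta}+M\log\frac1\eps+2^{(M+2)^2}\right)\right).
\]
\end{theorem}
\begin{proof}
The examples generate a convexity space, which has rank $\rho\le M$ by Claim~\ref{cl:mistakes}. Let $f$ be the map of Lemma~\ref{lem:flat}, and let $D=\rho+1$. Let $K_i$ be the intersection of the examples in block $i$. For nonempty $J\subseteq[n]$, let $x_J$ be the first point of $\bigcap_{i\in J}K_i$, or the first point of $X$ if this set is empty.

Define $G(1)=1$ and $G(J)=x_J\wedge G(\partial J)$. By \eqref{eq:cone} and induction, $G$ is a chain map, so $fG$ is a $D$-flat chain map. Let $\Lambda_S(J)$ be the set of points occurring in $fG(J)$. This is a $(D,\,D\cdot D!\,\|f\|)$-list system.

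Every simplex of $G(J)$ has the form $\{x_{J_1},\dots,x_{J_j}\}$ with $\{i\}=J_1\subset\dots\subset J_j=J$. If the sample is realizable, this simplex lies in the convex set $K_i$, and so does its image under $f$. Hence every point of $\Lambda_S(J)$ has error zero on some block of $J$. Apply Lemma~\ref{lem:learn} with $\alpha/2$ and $\beta/2$.
\end{proof}

\section{Lower Bounds}

The leading term of Theorem~\ref{thm:center} cannot be improved. Let $X=\mathbb Q^d\setminus\{0\}$, and let the convex sets be the subspaces with the origin removed. This space has rank $d-1$. By \cite[Theorem 5.1]{BMNS19}, for $d\ge10$, privately finding a nontrivial linear combination of points of $[T]^d$ with probability $1/2$ requires $\Omega(\min\{\frac{d^2}\eps\log T,\frac d\eps\log\frac1\delta\})$ points. Letting $T$ grow gives $\Omega(\frac\rho\eps\log\frac1\delta)$ for small $\delta$.

\subsection{Quasi-Concave Optimization Is Exponentially Harder}

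A function $q:X\to\mathbb R$ is \emph{quasi-concave} if all the sets $\{q\ge t\}$ are convex. A \emph{generic private optimizer with error $\tau$} receives a bounded quasi-concave $q$, and outputs $y$ with $q(y)\ge\sup q-\tau$ with probability at least $1/2$. It must satisfy Definition~\ref{def:dp}, where two quasi-concave functions are neighbors if they differ by at most $1$ everywhere.

\begin{theorem}\label{thm:qc}
For every $j\ge1$ there is a convexity space of rank at most $j+3$ with the following two properties.
\begin{enumerate}
\item For $\delta\le\eps/24$, every generic private optimizer has error at least $2^j\lfloor\frac1\eps\ln\frac\eps{8\delta}\rfloor$.
\item A point of Tukey depth greater than $n/12$ can be found privately, with probability $1-\beta$, from $n=O(\frac1\eps(j+\log\frac1{\beta\delta\eps}))$ points.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R=2^j$. For each $\Delta\ge3$ take a finite $\Delta$-regular graph of girth greater than $10R$ \cite{ES63}. Let $X$ be the vertex set of their disjoint union, and let $d$ be the graph distance. The convex sets are generated by the balls of radius at most $R$ around vertices.

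\smallskip
\emph{The rank.} Regard the edges as unit segments. Two intersecting balls of radius at most $R$ lie in an isometrically embedded tree. In a tree, a nonempty intersection of balls with centers $c,c_1$ and radii $r,r_1$ is either one of them, or the ball of radius $r'=(r+r_1-d(c,c_1))/2$ centered at distance $r-r'$ from $c$ on the path to $c_1$. In each case it is a ball with a center $c'$ and a radius $r'$ such that $d(c,c')+r'\le r$.

After its first mistake, an online learner therefore knows that the remaining points form a ball, with center $c$ and radius $r\le R$. It proposes a vertex $y$ nearest to $c$. After another mistake, $r'<d(c',y)\le r-r'+\frac12$, so $r-\frac12$ is at least halved. After at most $j+1$ such mistakes, $r<1$ and at most two vertices remain. Hence $\rho\le j+3$ by Claim~\ref{cl:mistakes}.

\smallskip
\emph{Optimization.} Let $k=\lfloor\frac1\eps\ln\frac\eps{8\delta}\rfloor\ge1$ and $q_v(x)=k\max\{R-d(x,v),0\}$. Suppose the error is less than $kR$, and let $P_v$ be the output distribution on $q_v$. Then $P_v$ gives probability at least $1/2$ to $\{y:d(y,v)<R\}$. For adjacent $u,v$, the functions $\min\{q_u+i,\,q_v+k-i\}$, for $i=0,\dots,k$, are quasi-concave and form a path of neighbors from $q_u$ to $q_v$. Applying privacy $k$ times gives, for every event $E$,
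\[
P_v(E)\le e^{\eps k}\Bigl(P_u(E)+\frac\delta\eps\Bigr)\le\frac\eps{8\delta}P_u(E)+\frac18 .
\]
Choose a uniformly random directed edge $(v,u)$ in a component graph of degree $\Delta\ge1/\delta$, and take
\[
E=\{y:\ d(y,v)<R,\ \ d(y,u)=d(y,v)+1\}.
\]
Given $v$ and $y$ with $d(y,v)<R$, all but at most one choice of $u$ put $y$ in $E$. Given $u$ and $y$, at most one choice of $v$ does. Averaging the inequality gives $\frac12(1-\frac1\Delta)\le\frac\eps{8\delta\Delta}+\frac18\le\frac14$, a contradiction.

\smallskip
\emph{Center points.} The simplices that lie in a generating ball form a closed family, and their hulls are subtrees. On this family, send each point to itself, each pair to the path joining it, and each larger simplex to zero. This is a carried chain map, because a tree supports no nonzero cycle of edges. All other simplices have hull $X$, so we can extend by Claim~\ref{cl:coning} with one fixed point. The extension is $3$-flat, and at most $6R+4$ points occur in the image of any simplex. The proof of Theorem~\ref{thm:center} now applies with $D=3$ and $B=6R+4$.
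\end{proof}

\subsection{Finite Rank Is Necessary}

\begin{claim}\label{cl:halve}
Let $K$ be convex with $\rho(K)\ge2a+1$, where $a\ge0$, and let $\nu$ be a finite measure on $X$. Then there is a convex $K'\subseteq K$ with $\rho(K')\ge a$ and $\nu(K')\le\nu(K)/2$.
\end{claim}
\begin{proof}
Suppose first that some convex $A\subseteq K$ has rank exactly $a$. Start with $V=K$. As long as $V$ meets $A$, replace $V$ by a convex subset that avoids a point of $\core(V\cap A)$. By the definition of rank, this can be done while lowering our bound on $\rho(V)$ by one. Each step decreases $\rho(V\cap A)$, so there are at most $a+1$ steps. At the end, $A$ and $V$ are disjoint and both have rank at least $a$. Take the lighter one.

Now suppose there is no such $A$. A set of finite rank $r\ge1$ has a convex subset of rank exactly $r-1$, obtained by avoiding a point of its core. Hence every convex subset of $K$ of rank at least $a$ has infinite rank. We can therefore avoid, one at a time, finitely many points that together carry half of $\nu(K)$.
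\end{proof}

\begin{theorem}\label{thm:necessary}
Let $\AAA$ be a $(0.1,\frac1{50n^2})$-differentially private algorithm that, on every $S\in X^n$, outputs a point of $\conv(S)$ with probability at least $0.9$. Then $\rho$ is finite and $n=\Omega(\log^*\rho)$.
\end{theorem}
\begin{proof}
Let $N$ be any integer with $\rho+1\ge2^{N\ell}$, where $\ell=\lceil\log_2(10N^n)\rceil$. We construct nonempty convex sets $X=K_1\supseteq\dots\supseteq K_{N+1}$ and points $x_i\in K_i$. Given $x_1,\dots,x_i$, let $\nu_i$ be the sum of the output distributions of $\AAA$ on $(x_{i_1},\dots,x_{i_n})$, over all $(i_1,\dots,i_n)\in[i]^n$. Applying Claim~\ref{cl:halve} $\ell$ times gives $K_{i+1}\subseteq K_i$ with $\nu_i(K_{i+1})\le0.1$. Each application halves our lower bound on the rank plus one, so all $N$ stages can be completed.

On input $I=(i_1,\dots,i_n)\in[N]^n$, compute $y=\AAA(x_{i_1},\dots,x_{i_n})$ and return the largest $i\le N$ with $y\in K_i$. With probability at least $0.8$ we have $y\in K_{\min I}\setminus K_{\max I+1}$, and then the answer lies between $\min I$ and $\max I$. By \cite{BNSV15}, solving this interior point problem with probability $3/4$, under the stated privacy parameters, requires $n=\Omega(\log^*N)$.

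If $\rho$ is infinite, then $N$ is arbitrary, a contradiction. Otherwise, for large $\rho$, either $n\ge(\log_2\rho)^{1/3}$, or we may take $N=\Omega((\log\rho)^{1/3})$. In both cases $n=\Omega(\log^*\rho)$.
\end{proof}

\end{document}
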